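\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dmin}{\mathsf{d}_{\min}}
\newcommand{\dopt}{\mathsf{d}_{n,h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Discrete Gaussians on the $A_2$, $D_4$, $E_8$ and Leech Lattices Are Optimal Low-Entropy Inputs at High Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At high signal-to-noise ratio (SNR), the best entropy-constrained input to the scalar Gaussian channel is a discrete Gaussian on a lattice. We ask in which dimensions this remains true. For all entropies below a positive, non-explicit threshold, we show that the discrete Gaussians on the $A_2$, $D_4$, $E_8$ and Leech lattices achieve the optimal SNR exponent among all inputs, and do so uniquely up to rotation. At every entropy they are strictly locally optimal in the weak topology. No lattice input is optimal at any entropy in dimensions $3$ and $5$, or at small entropy in dimensions $6$, $7$ and $9$. The main step is a geometric theorem: for every sufficiently narrow Gaussian, each of the four lattices has the largest Gaussian sum among all sphere packings of its dimension and minimum distance.
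\end{abstract}

\section{Introduction}

Let $Y=X+Z$ be a channel on $\R^n$, where the noise $Z\sim\mathcal N(0,I_n/\snr)$ is independent of the input $X$. The input has unit power per dimension, and its entropy is limited to $h>0$, as when it must reach the transmitter over a link of finite rate. The entropy-constrained capacity is
\begin{equation}\label{eq:CH}
C^n_H(h,\snr)=\sup_{\E|X|^2\le n,\ H(X)\le h} I(X;Y).
\end{equation}
Girish, Shamai and Telatar introduced this quantity for $n=1$ \cite{GST25}. In \cite{GST26} they showed that, as $\snr\to\infty$, the best input is the one with the largest minimum distance, and that this is a discrete Gaussian on a multiple of $\Z$. Their proof orders the atoms and pushes them together, which produces the lattice.

No such argument is available for $n\ge2$, and it is not clear that a lattice should appear. At small entropy the input wants a heavy atom at the origin with as many neighbors as possible, which is the kissing number problem. At large entropy it wants a dense sphere packing. Neither observation identifies an optimal input at any fixed $h$. A lattice input with infinitely many atoms is optimal only if no rearrangement of its atoms, however far from the origin, is an improvement.

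In this paper we determine the optimal input exactly in dimensions $2$, $4$, $8$ and $24$, for all sufficiently small $h$. It is the discrete Gaussian on $A_2$, $D_4$, $E_8$ or the Leech lattice. For every $h$, no nearby distribution does better, even if its tail is arbitrary. In contrast, the discrete Gaussians on $A_3$, $D_5$, $E_6$ and $E_7$ can be improved at every $h$ by changing their tails. Among the dimensions $n\le 9$, a lattice is optimal at small entropy exactly when $n\in\{1,2,4,8\}$.

\subsection{Prior work}

The role of minimum distance in high-SNR mutual information was established in \cite{ABAK14,GST26}. On a \emph{given} constellation, Gaussian weights minimize power at fixed entropy \cite{KP93}. The separation of coding and shaping gains at high rate is also classical \cite{FW89}. We optimize the constellation as well. For equiprobable points in the plane, this is the penny-packing problem of Graham and Sloane \cite{GS90}, whose five- and six-point cases were recently settled with computer assistance \cite{AH26}.

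The $E_8$ and Leech lattices solve the kissing number problem \cite{Lev79,OS79,BS81} and the sphere packing problem \cite{Via17,CKMRV17}, and $D_4$ solves the former \cite{Mus08,LLM24}. These theorems give the asymptotics of our problem as $h\to0$ or $h\to\infty$. We use the kissing number theorems to locate the first shell of an optimal input, and most of our work concerns the remaining shells. Two other extremal problems for Gaussian sums are related to ours. Universal optimality \cite{CKMRV22} \emph{minimizes} an averaged sum at fixed density. Reverse Minkowski theorems \cite{RS24} bound the sum from above over a class of \emph{lattices}. We maximize the sum about one point over all packings, and we know of no earlier exact solution of this problem in dimension $4$, $8$ or $24$.

Our rigidity argument for the first shell follows the ideas of \cite{CJKT11}. The use of spherical designs to find points in a region extends the method for caps in \cite{FL95}. The counterexamples use the restacking of layers described in \cite{CS95}.

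\subsection{Notation}

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. A \emph{rotation} is any orthogonal linear map. For discrete $X$, $\dmin(X)$ is the infimum of the distances between distinct atoms. A \emph{packing} is a nonempty set in $\R^n$ whose points are at distance at least $1$ from each other. The kissing number $\tau_n$ is the largest size of a packing contained in the unit sphere, and $\rho_n$ is the largest asymptotic number of points per unit volume of a packing. Named lattices are scaled to have minimum distance $1$. We write $\Lambda_2,\Lambda_4,\Lambda_8,\Lambda_{24}$ for $A_2$, $D_4$, $E_8$ and the Leech lattice. A \emph{shell} is the set of lattice vectors of a given norm, and $\V$ is the shell of norm $1$, whose elements are the \emph{minimal vectors}.

\section{Main results}\label{sec:main}

Call $X$ \emph{admissible} if $\E|X|^2\le n$ and $H(X)=h$. Let $\dopt$ be the supremum of $\dmin(X)$ over admissible $X$, and call an admissible input \emph{optimal} if it attains this supremum. The following extension of the scalar reduction in \cite{GST26} justifies the term. It allows the input to depend on the SNR.

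\begin{proposition}[High-SNR exponent]\label{prop:exp}
For every $n\ge1$ and $h>0$, optimal inputs exist, and
\[
\lim_{\snr\to\infty}-\frac1{\snr}\log\big(h-C_H^n(h,\snr)\big)=\frac{\dopt^2}{8}.
\]
For a fixed admissible input, the gap $h-I(X;Y)$ has this exponent if and only if the input is optimal. If the gaps of a sequence of inputs feasible in \eqref{eq:CH} have this exponent along $\snr_k\to\infty$, then every weak limit point of the sequence is optimal.
\end{proposition}
\begin{proof}See Section~\ref{sec:red}.\end{proof}

For a packing $P$ and $\lambda>0$, define the \emph{Gaussian sum}
\[
\Theta_P(\lambda)=\sum_{x\in P}e^{-\lambda|x|^2},
\]
and let $G_{P,\lambda}$ take the value $x\in P$ with probability $e^{-\lambda|x|^2}/\Theta_P(\lambda)$. For a lattice $\Lambda$, the entropy of $G_{\Lambda,\lambda}$ decreases strictly and continuously from $\infty$ to $0$ as $\lambda$ increases. It therefore equals $h$ at a unique $\lambda_h$. The \emph{discrete Gaussian input} $X_{\Lambda,h}$ is $G_{\Lambda,\lambda_h}$ scaled to have second moment $n$.

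\begin{theorem}[Optimal inputs in dimensions $2$, $4$, $8$, $24$]\label{thm:input}
Let $n\in\{2,4,8,24\}$.
\begin{enumerate}
\item[(a)] There is $h_n>0$ such that, for $0<h\le h_n$, the optimal inputs are exactly the rotations of $X_{\Lambda_n,h}$.
\item[(b)] For every $h>0$, there is a weak neighborhood of $X_{\Lambda_n,h}$ in which every admissible input, other than a rotation of $X_{\Lambda_n,h}$, has strictly smaller minimum distance.
\end{enumerate}
\end{theorem}
\begin{proof}Section~\ref{sec:red} deduces this from Theorem~\ref{thm:theta} below.\end{proof}

With $L=\log\Theta_{\Lambda_n}$, the exponent for $h\le h_n$ is thus $-n/(8L'(\lambda_h))$, where $h=L(\lambda_h)-\lambda_hL'(\lambda_h)$. For example, $\Theta_{\Lambda_8}(\lambda)=1+240\sum_{k\ge1}k^3/(e^{\lambda k}-1)$. In this range, Proposition~\ref{prop:exp} also shows that capacity-achieving inputs converge weakly, up to rotation, to $X_{\Lambda_n,h}$.

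\begin{theorem}[Largest Gaussian sum of a packing]\label{thm:theta}
Let $n\in\{2,4,8,24\}$.
\begin{enumerate}
\item[(a)] There is $\lambda^*_n<\infty$ such that $\Theta_P(\lambda)\le\Theta_{\Lambda_n}(\lambda)$ for all $\lambda\ge\lambda^*_n$ and all packings $P\subset\R^n$. Equality holds only if $P$ is a rotation of $\Lambda_n$.
\item[(b)] Fix any $\lambda>0$. Suppose that packings $P_k$ satisfy $\Theta_{P_k}(\lambda)\ge\Theta_{\Lambda_n}(\lambda)$, and that $\dist(y,P_k)\to0$ for each $y\in\Lambda_n$. Then $P_k$ is a rotation of $\Lambda_n$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}See Sections~\ref{sec:lens}--\ref{sec:proof}.\end{proof}

A \emph{lattice input} is an $X$ whose atoms lie in a translate of a lattice of minimum distance $\dmin(X)$. Its probabilities are arbitrary.

\begin{theorem}[Dimensions in which lattices fail]\label{thm:fail}\leavevmode
\begin{enumerate}
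\item[(a)] For $\Lambda\in\{A_3,D_5,E_6,E_7\}$ and every $h>0$, $X_{\Lambda,h}$ is a weak limit of admissible inputs with strictly larger minimum distance.
\item[(b)] No lattice input is optimal if $n\in\{3,5\}$ and $h>0$, or if $n\in\{6,7,9\}$ and $h$ is sufficiently small.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:fail}.\end{proof}

The same methods give the two extreme regimes in every dimension. The second is the familiar high-rate formula \cite{FW89}.

\begin{corollary}[Low and high entropy]\label{cor:ext}
For every fixed $n$,
\[
\dopt^2=\begin{cases}
\frac nh\left(\log\frac{e\tau_n}{h}+\log\log\frac1h+o(1)\right),&h\to0,\\[3pt]
(1+o(1))\,2\pi e\,\rho_n^{2/n}e^{-2h/n},&h\to\infty.
\end{cases}
\]
\end{corollary}
\begin{proof}See Section~\ref{sec:ext}.\end{proof}

\section{Technical details}

We first reduce the channel problem to Gaussian sums (Section~\ref{sec:red}). The central fact about the four lattices is that a point off the lattice, outside the unit ball, is always at distance less than $1$ from a lattice point of smaller norm (Section~\ref{sec:lens}). A packing that gains by leaving the lattice must therefore displace a point of larger weight. We use this to bound the tail of the Gaussian sum (Section~\ref{sec:tail}). Rigidity controls the center (Section~\ref{sec:rigid}), and Section~\ref{sec:proof} combines the two bounds.

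Two standard estimates are used throughout. Gaussian sums of packings at $\lambda=1$ are bounded by a constant $C_n$, by a volume argument. Hence, for $\lambda\ge1$,
\begin{equation}\label{eq:pack}
\sum_{x\in P,\ |x-t|\ge r}e^{-\lambda|x-t|^2}\le C_ne^{-(\lambda-1)r^2}.
\end{equation}
For a lattice $\Lambda$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\Theta_{\Lambda-t}(\lambda)\le\Theta_\Lambda(\lambda),\qquad\text{with equality only if }t\in\Lambda .
\end{equation}

\subsection{Reduction to Gaussian sums over packings}\label{sec:red}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Write $s=\snr$, and let $\varphi_s$ be the noise density.

\emph{(a) Achievability.} Let $X$ be admissible, with probabilities $p_x$ and $\dmin(X)=d>0$. Apply $\log(1+\sum a_j)\le\sum\sqrt{a_j}$ to the reciprocal of the posterior probability. This gives
\[
H(X\mid Y)\le\sum_{x\ne x'}\sqrt{p_xp_{x'}}\,e^{-s|x-x'|^2/8}\le\sup_x\sum_{x'\ne x}e^{-s|x-x'|^2/8}=O(e^{-sd^2/8}),
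\]
by \eqref{eq:pack}. So the lower limit in the proposition is at least $\dopt^2/8>0$.

\emph{(b) Converse.} Let $X_k$ be feasible, with $h-I(X_k;Y_k)\le e^{-\gamma s_k}$, where $\gamma>0$ and $s_k\to\infty$. Then $H(X_k\mid Y_k)\le e^{-\gamma s_k}$ and $H(X_k)\to h$. The sequence is tight, so assume that $X_k\to X$ weakly. We show that $X$ is admissible and $\dmin(X)^2\ge8\gamma$.

Let $a\ne b$ be in the support of $X$. For small $\epsilon>0$, the balls of radius $\epsilon$ about $a$ and $b$ are disjoint, and for large $k$ each has $X_k$-probability at least some $c>0$. Let $f_a,f_b$ be their contributions to the output density. Conditional entropy is at least the smallest error probability, which is at least $\int\min(f_a,f_b)$. Within distance $\epsilon$ of $(a+b)/2$, both functions are at least $c(s_k/2\pi)^{n/2}\exp(-s_k(|a-b|/2+2\epsilon)^2/2)$. Letting $k\to\infty$ and then $\epsilon\to0$ gives $|a-b|^2\ge8\gamma$.

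Next, let $Q$ be the quantizer of a cubic grid whose cells have diameter $\delta<\sqrt\gamma$ and whose boundaries contain no atom of $X$. If $x$ and $x_0$ lie in one cell, then
\[
\varphi_s(y-x)\ge2^{-n/2}e^{-s\delta^2}\varphi_{2s}(y-x_0).
\]
Given the cell, the channel thus erases its input with probability $2^{-n/2}e^{-s\delta^2}$. Consequently
\[
H(X_k\mid Q(X_k))\le2^{n/2}e^{s_k\delta^2}H(X_k\mid Y_k)\to0,
\]
and $H(Q(X_k))\to h$. Entropy is weakly continuous on distributions on $\Z^n$ with bounded second moments, because $p\log(1/p)\le|j|p+e^{-|j|}$ controls the tails uniformly. Hence $H(X)=H(Q(X))=h$. Fatou's lemma gives $\E|X|^2\le n$.

Apply (b) to inputs within $e^{-s^2}$ of capacity. Together with (a), this gives the limit and the existence of an optimal input. The other assertions follow by applying (b) to the given input or sequence, for every $\gamma<\dopt^2/8$.
\end{proof}

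For $X$ supported on a packing $P$, with finite second moment,
\begin{equation}\label{eq:gibbs}
\log\Theta_P(\lambda)-H(X)+\lambda\E|X|^2=D(X\,\|\,G_{P,\lambda})\ge0.
\end{equation}
The next lemma follows by applying this identity to both of its inputs.

\begin{lemma}[Comparison at equal entropy]\label{lem:gibbs}
Let $X$ be supported on a packing $P'$. If $H(X)=H(G_{P,\lambda})$ and $\E|X|^2\le\E|G_{P,\lambda}|^2$, then $\Theta_{P'}(\lambda)\ge\Theta_P(\lambda)$. Equality forces $X\sim G_{P',\lambda}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:input} from Theorem~\ref{thm:theta}]
Let $d=\dmin(X_{\Lambda_n,h})$, and let $X$ be admissible with $\dmin(X)\ge d$. The support $P'$ of $X/d$ is a packing, and Lemma~\ref{lem:gibbs} gives $\Theta_{P'}(\lambda_h)\ge\Theta_{\Lambda_n}(\lambda_h)$. For small $h$ we have $\lambda_h\ge\lambda_n^*$. Then $P'$ is a rotation of $\Lambda_n$, and the equality case of the lemma proves (a). If a sequence of such inputs converges weakly to $X_{\Lambda_n,h}$, the corresponding packings satisfy the hypotheses of Theorem~\ref{thm:theta}(b). This proves (b).
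\end{proof}

\subsection{Lattice points in a lens}\label{sec:lens}

Through Section~\ref{sec:proof}, let $n\in\{2,4,8,24\}$ and $\Lambda=\Lambda_n$. We use the following known facts; see \cite{CS99} where no other source is given.
\begin{enumerate}
\item[(F1)] Squared norms are integers for $n\le8$, and lie in $\{0,1,\frac32,2,\frac52,\dots\}$ for $n=24$. Every point of $\R^n$ is within $1/\sqrt2$ of $\Lambda$ (for $n=24$, see \cite{CPS82}). For $n\ge4$, each vector of squared norm $2$ is a sum of two minimal vectors in exactly $n-1$ unordered ways.
\item[(F2)] We have $|\V|=\tau_n$, and every packing of $\tau_n$ unit vectors is a rotation of $\V$. See \cite{Lev79,OS79,BS81} for $n=8,24$. For $n=4$, see \cite{Mus08} and the computer-assisted uniqueness theorem in \cite{LLM24}.
\item[(F3)] For $n\le8$, the Delaunay cells form a face-to-face tiling by regular polytopes with unit edges. They are triangles for $n=2$, cross-polytopes for $n=4$, and simplices and cross-polytopes for $n=8$.
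\item[(F4)] For $n=24$, the Voronoi cell is cut out by the vectors of squared norms $1$ and $\frac32$. The set $\V$ contains three mutually orthogonal copies of the $E_8$ root system. It is an $11$-design: polynomials of degree at most $11$ have the same average on $\V$ as on the sphere. If $y\in\Lambda$ and $|y|^2=\frac32$, the $552$ minimal vectors with $\ip vy=\frac34$ have the form $y/2\pm w$, where the $\pm w$ form a $5$-design on a sphere in $y^\perp$ \cite{DGS77}.
\end{enumerate}

\begin{lemma}[Lens lemma]\label{lem:lens}
Let $x\in\R^n\setminus\Lambda$, $o\in\R^n$ and $R=|x-o|$. Suppose that either $o\in\Lambda$ and $R>1$, or $R\ge5$. Then some $y\in\Lambda$ satisfies $|y-x|<1$ and $|y-o|<R$.
\end{lemma}

Call $y\in\Lambda$ \emph{near} if $|y-x|<1$, and \emph{far} otherwise. In both parts of the proof we assume that the lemma fails, so that
\begin{equation}\label{eq:empty}
|y-o|\ge R\quad\text{for every near }y.
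\end{equation}

\begin{proof}[Proof for $n=2,4,8$]
\emph{(a) Simplices meeting the segment.} We claim that if a regular unit simplex with lattice vertices meets $[x,o]$, then its vertices are all near or all far.

Suppose not. Then some $c\in[x,o]$ lies on $[m,m']$, where $m$ and $m'$ are the means of distributions on the near and on the far vertices. Let $s,s'$ be the mean squared distances of these distributions from their means. Averaging squared distances gives
\[
|m-m'|^2=1-s-s',\qquad|m-o|^2\ge R^2-s,\qquad|m'-x|^2\ge1-s'.
\]
By two triangle inequalities through $c$,
\[
\sqrt{R^2-s}+\sqrt{1-s'}\le|m-o|+|m'-x|\le R+\sqrt{1-s-s'}.
\]
Since $R^2>1-s'$, strict concavity of the square root forces $s=0$, with equality throughout. Thus $m\in\Lambda$, $|m-o|=R$ and $c\in[m,o]$. Also $c\ne o$, because $|m-c|\le1<R$. Hence $m=x$, a contradiction.

\emph{(b) Reduction to one cross-polytope.} Every facet of a Delaunay cell is a regular unit simplex, and facets that intersect share a vertex. By (a), the points of $[x,o]$ that lie on facets split into two disjoint closed sets, which we also call near and far.

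Move from $x$ to $o$. The last point on a facet is far. Indeed, if $o\in\Lambda$, this point is $o$. Otherwise it lies on a facet of a cell containing $o$, whose vertices are within $\sqrt2<R$ of $o$. Let $c_2$ be the first far point. There are two cases.
\begin{itemize}
\item[(i)] No near point precedes $c_2$. Then $x$ lies in a cell with a far facet. A unit simplex containing $x$ has a near vertex, so by (a) this cell is a cross-polytope.
\item[(ii)] There is a last near point $c_1$ before $c_2$. Then $c_1$ and $c_2$ lie on disjoint facets of one cell. These must be opposite facets of a cross-polytope.
\end{itemize}
This finishes the case $n=2$.

\emph{(c) Excluding the cross-polytope.} Scale lengths by $\sqrt2$, and take coordinates in which the cell is $\conv\{\pm e_i\}$ and the far facet is $\conv\{-e_i\}$. Then $|x|^2+2x_i\ge1$ for all $i$. Moreover, every $x_i$ is positive. In case (i) this follows from $|x|<1$, and in case (ii) from $|x-e_i|<|x+e_i|$. With $\xi=\min x_i$ and $\sigma=\sum x_i$, we get
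\[
1-2\xi\le|x|^2\le\sigma\big(\sigma-(n-1)\xi\big).
\]
Put $\kappa=(n-3)/2>0$. If $\sigma\le1+\kappa\xi$, the right side is at most $(1+\kappa\xi)(1-(\kappa+2)\xi)<1-2\xi$. Hence $\sigma>1+\kappa\xi$, which excludes case (i).

In case (ii), all other facets of the cell have both near and far vertices, so $c_2$ lies on none of them. Thus $c_2$ has negative coordinates, while $c_1$ has nonnegative ones. It follows that $a=-o$ has positive coordinates. Let $\alpha=\min a_i$. Applying \eqref{eq:empty} to the corresponding $e_i$ gives $2\ip ax+|x|^2\le1+2\alpha$. Therefore
\[
\alpha+\xi\ge\ip ax\ge\alpha\sigma+\xi\sum_i(a_i-\alpha),\qquad\text{so}\qquad\kappa\alpha+\sum_i(a_i-\alpha)<1 .
\]
In particular $|a|<5$ and $\sqrt2R\le|a|+1<6$. So $R<5$, and $o$ is a lattice point. In these coordinates, the lattice points are the integer vectors with odd sum when $n=4$, and they lie in $\Z^8\cup(\Z+\frac12)^8$ when $n=8$. The last display forces all $a_i$ to equal $\alpha$. For $n=4$ their sum is then even. For $n=8$ we get $0<\alpha<2/5$. Both are impossible.
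\end{proof}

\begin{proof}[Proof for $n=24$]
If $R^2\ge3$, move $o$ toward $x$ until $R^2=3$. This preserves \eqref{eq:empty}, and we will not use $o\in\Lambda$ in this case.

If $R^2<3$, take $o=0$. If $R^2\notin\{\frac32,2,\frac52\}$, move $x$ radially outward until $R^2$ reaches the next value in $\{\frac32,2,\frac52,3\}$. The set of lattice points of norm less than $R$ is unchanged, and their distances from $x$ become strictly greater than $1$. After a small perturbation of $x$ along the sphere, we again have $x\notin\Lambda$ and \eqref{eq:empty}. So four values of $R$ remain.

\emph{(a) $R^2=3/2$.} This case concerns the convex hull of $\V$, whose facets are classified in \cite{DSV10}; we give a direct argument. All minimal vectors are far, so $\ip xv\le\frac34$ on $\V$. The point $2x/3$ has squared norm $2/3$, so it lies outside the Voronoi cell, although it satisfies the inequalities coming from $\V$. Hence some $y\in\Lambda$ with $|y|^2=\frac32$ has $\alpha:=\frac23\ip xy>\frac34$.

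Write $x=\alpha y+b$, where $b\perp y$ and $|b|^2=\frac32(1-\alpha^2)>0$. The vectors $w$ in (F4) satisfy $|w|^2=\frac58$ and $|\ip bw|\le\frac34(1-\alpha)$. By the design property in $\R^{23}$, the ratio of the fourth to the second moment of $\ip bw$ is $\frac3{25}|b|^2|w|^2$. Thus $\frac9{80}(1-\alpha^2)\le\frac9{16}(1-\alpha)^2$. This gives $\alpha\le\frac23$, a contradiction.

\emph{(b) $R^2=2$.} Now $\ip xv\le1$ on $\V$, and $\ip xy\le\frac54$ on the shell $|y|^2=\frac32$. Since $x\notin\Lambda$, every lattice point outside $\V\cup\{0\}$ is at distance greater than $1/\sqrt2$ from $x/2$. For small $\epsilon>0$, the same is true of $(1+\epsilon)x/2$. The squared distance of this point from $\V\cup\{0\}$ is at least $(1+\epsilon^2)/2$. This contradicts (F1).

\emph{(c) $R^2\in\{5/2,3\}$: a lattice point close to $x$.} Set
\[
(\mu,\omega_0)=(0.23,\,0.27)\ \text{ if }R^2=\tfrac52,\qquad(\mu,\omega_0)=(\tfrac29,\,\tfrac29)\ \text{ if }R^2=3.
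\]
On the hyperplane through $c=x+\mu(o-x)$ orthogonal to $o-x$, consider
\[
\omega(q)=\min_{y\in\Lambda}\big(|q-y|^2-|q-x|^2\big).
\]
This is locally a minimum of finitely many affine functions, and it tends to $-\infty$ at infinity. It attains its maximum at a point $q$ where at least $24$ of these functions are active. Thus $q$ has at least $24$ nearest lattice points $y_i$, at a common distance $r\le1/\sqrt2$.

The vectors $w_i=y_i-q$ have nonpositive inner products, so the sum of any $k$ of them has norm at most $\sqrt{k/2}$. Suppose that $\omega=\omega(q)>\omega_0$. We have $|q-x|^2=r^2-\omega\le\frac12-\omega$ and $|q-o|^2=|q-x|^2+(1-2\mu)R^2$. By \eqref{eq:empty}, each $w_i$ satisfies
\[
2\ip{w_i}{q-x}\ge\omega\qquad\text{or}\qquad2\ip{w_i}{q-o}\ge2\mu R^2-1+\omega .
\]
Sum over the indices of each kind and apply Cauchy--Schwarz. Their numbers are at most
\[
\frac{1-2\omega_0}{\omega_0^2}\qquad\text{and}\qquad\frac{2(1-2\mu)R^2+1-2\omega_0}{(2\mu R^2-1+\omega_0)^2}.
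\]
The integer parts are $6$ and $17$ for $R^2=\frac52$, and $11$ and $12$ for $R^2=3$. Each total is $23$, a contradiction. Hence $\omega(c)\le\omega(q)\le\omega_0$.

Let $y$ be a lattice point nearest to $c$. If $y$ were far, then $\omega(c)\ge1-2\mu R>\omega_0$. So $y$ is near. Put $z=x-y$, $p=o-y$, $A=|p|^2-R^2\ge0$ and $B=|z|^2>0$. The bound on $\omega(c)$ reads
\begin{equation}\label{eq:AB}
(1-\mu)B+\mu A\le\omega_0 .
\end{equation}
The cosine of the angle between $p$ and $z$ is
\begin{equation}\label{eq:chi}
\chi=\frac{A+B}{2\sqrt{B(R^2+A)}}\ge\sqrt{\frac{A}{R^2+A}} .
\end{equation}

\emph{(d) A neighbor of $y$ in the lens.} For $v\in\V$, let $s=2\ip vp/(1+A)$ and $t=2\ip vz/B$. If $s>1$ and $t>1$, then $y+v$ violates \eqref{eq:empty}. Applying this to $\pm v$ gives $|s+t|\le2+|s-t|$, or equivalently
\begin{equation}\label{eq:st}
st\le1+|s-t|\qquad\text{for all }v\in\V .
\end{equation}
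Let $e$ be the unit vector bisecting the angle between $p$ and $z$. Choose $v\in\V$ with probability proportional to $f(\ip ve)^2$, where $f(\xi)=\xi^2(8\xi^2-1)$. The moments of one coordinate on the unit sphere in $\R^{24}$ satisfy $m_{2k+2}/m_{2k}=(2k+1)/(2k+24)$. The $11$-design property therefore gives
\[
\E\ip ve^2=\frac{64m_{10}-16m_8+m_6}{64m_8-16m_6+m_4}=\frac{11}{34},\qquad\E[vv^{\mathsf T}]=\frac{I+10ee^{\mathsf T}}{34}.
\]
With $K_1=\frac{17(1+A)^2}{2(R^2+A)}$ and $K_2=\frac{17}2B$, it follows that
\[
\E s^2=\frac{6+5\chi}{K_1},\qquad\E t^2=\frac{6+5\chi}{K_2},\qquad\E[st]=\frac{5+6\chi}{\sqrt{K_1K_2}}.
\]
Put $F_i=6+5\chi-K_i$. We check below that
\begin{equation}\label{eq:F}
F_1>0,\qquad F_2>0,\qquad F_1F_2>11(1-\chi^2).
\end{equation}
These inequalities give $(\E[st])^2>\E s^2+\E t^2-1>1$. Hence $\E[st]-1>\sqrt{\E(s-t)^2}$, which contradicts \eqref{eq:st}.

\emph{(e) Verification of \eqref{eq:F}.} Let $R^2=3$. Then \eqref{eq:AB} says that $B\le\frac27(1-A)$, so $A<1$. We have $\chi^2\ge A^2/2$. For $A\le\frac12$ this follows from the inequality in \eqref{eq:chi}, and for $A\ge\frac12$ from $B(3+A)\le\frac12$. In particular $\chi\ge0.7A$. Also $K_1\le\frac{17}6(1+2A)$. Thus $F_1\ge(19-13A)/6$ and $F_2\ge(50+83A)/14$, and
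\[
F_1F_2\ge\frac{950+927A-1079A^2}{84}\ge\frac{950-152A^2}{84}>11-2A^2\ge11(1-\chi^2).
\]
Let $R^2=\frac52$. Here $o\in\Lambda$, so \eqref{eq:AB} leaves $A\in\{0,\frac12,1\}$.
\begin{itemize}
\item If $A=1$, then $B\le0.052$, and \eqref{eq:chi} gives $\chi>1$, which is impossible.
\item If $A=\frac12$, then $B\le0.21$ and $\chi\ge0.4$. So $F_1\ge1.6$ and $F_2\ge6.2$, while $11(1-\chi^2)\le9.24$.
\item If $A=0$, then $B=10\chi^2\le0.351$, so $\chi\le0.19$. Then $F_1=2.6+5\chi$ and $F_2\ge6-12\chi$. The product of these bounds is concave and exceeds $13$ at both ends of $[0,0.19]$.\qedhere
\end{itemize}
\end{proof}

\subsection{Comparison of the tails}\label{sec:tail}

By compactness, we can fix $r_0\in(1,1.1]$ such that no packing has more than $\tau_n$ points with $1\le|x|\le r_0$. We first make Lemma~\ref{lem:lens} uniform.

\begin{lemma}[Uniform lens lemma]\label{lem:block}\leavevmode
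\begin{enumerate}
\item[(a)] There is $c_0\in(0,1)$ with the following property. If $y\in\Lambda$, $|y|>1$, and a unit vector $e$ has $\ip ey\le c_0|y|$, then some $v\in\V$ satisfies $\ip ve\ge c_0$ and $|y+v|\le|y|-c_0$.
\item[(b)] Put $\eta=c_0/10$. There is $c_1\in(0,\eta)$ such that, if $|x|\ge r_0$ and $\dist(x,\Lambda)\ge\eta$, then some $y\in\Lambda$ satisfies $|y-x|\le1-c_1$ and $|y|\le|x|-c_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $o(x)$ be the point of $[0,x]$ at distance $\min(6,|x|)$ from $x$. For every $y$,
\begin{equation}\label{eq:ox}
|x|-|y|\ge|x-o(x)|-|y-o(x)|.
\end{equation}

(a) The vector $p=o(y)-y$ lies in the compact set $\{p\in\Lambda:1<|p|\le6\}\cup\{p:|p|=6\}$. Write $\hat p=p/|p|$. By \eqref{eq:ox} and compactness, it suffices to show that
\[
\max\Big\{-\ip e{\hat p},\ \max_{v\in\V}\min\big(\ip ve,\ |p|-|p-v|\big)\Big\}>0
\]
for all $p$ in this set and all unit $e$.

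Suppose not. Let $z=\zeta/|\zeta|^2$, where $\zeta=\hat p/2+Te$ and $T$ is large. Then $z$ is small and nonzero, and $2\ip zp\ge|p||z|^2\ge|z|^2$. Apply Lemma~\ref{lem:lens} with $(x,o)=(z,p)$. It gives $v\in\Lambda$ with $|v-z|<1$ and $|p-v|<|p-z|\le|p|$. For large $T$ this $v$ is minimal, so $\ip ve\le0$ by assumption. But then $2\ip vz\le|z|^2$, that is, $|v-z|\ge1$.

(b) Consider the pairs $(x,o)$ with $\dist(x,\Lambda)\ge\eta$ for which either $|x-o|=6$, or $o\in\Lambda$ and $r_0\le|x-o|\le6$. They form a compact set modulo $\Lambda$. On this set, the continuous function $\max_{y\in\Lambda}\min\{1-|y-x|,\,|x-o|-|y-o|\}$ is positive by Lemma~\ref{lem:lens}. Now use \eqref{eq:ox}.
\end{proof}

Fix a packing $P$ and a Gaussian $g(x)=e^{-\lambda|x-t|^2}$. For $y\in\Lambda$, define
\[
\delta_y=\min\{\eta,\dist(y,P)\},\qquad W_y=\delta_y\,g(y),\qquad W=\sum_{y\in\Lambda}W_y .
\]
If $\delta_y<\eta$, let $x_y$ be the unique point of $P$ at distance less than $\eta$ from $y$, and put $\Delta_y=g(x_y)-g(y)$. Otherwise put $\Delta_y=-g(y)$. The points of $P$ not of the form $x_y$ are called \emph{stray}. By (F1), $W=0$ only if $P=\Lambda$.

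\begin{lemma}[Tail bound]\label{lem:tail}
There are $c_2\in(0,1)$ and $C_2<\infty$, depending only on $\Lambda$, with the following property. Suppose that $R\ge r_0$, $\lambda R\ge1$, $|t|\le c_2$, and no stray point has norm less than $R$. Then
\begin{equation}\label{eq:tail}
\sum_{x\in P}g(x)-\sum_{y\in\Lambda}g(y)\le\sum_{|y|<R}\Delta_y-c_2\sum_{|y|\ge R}W_y+C_2e^{-c_2\lambda R}\,W .
\end{equation}
\end{lemma}
\begin{proof}
Take $c_2=c_1/4$, and let $C$ denote constants depending only on $\Lambda$. The left side is the sum of all $\Delta_y$ and of $g$ over the stray points. We use two observations. If $x\in P$ and $|x-y|\ge\eta$, separation gives $\delta_y\ge\min\{\eta,1-|x-y|\}$. If $|y-t|\le|x-t|-b$ with $b>0$, then $g(x)\le e^{-\lambda b|x-t|}g(y)$.

Let $x$ be stray, and take $y'$ from Lemma~\ref{lem:block}(b). Then $\delta_{y'}\ge c_1$, $|y'-t|\le|x-t|-c_1/2$ and $|x-t|\ge R/2$. Hence $g(x)\le Ce^{-c_2\lambda R}W_{y'}$.

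Now let $y\in\Lambda$ with $|y|\ge R$. If $\delta_y\in\{0,\eta\}$, then $\Delta_y\le-W_y$. Otherwise write $x_y=y+\delta_ye$. If $\ip ey>c_0|y|$, then $|x_y-t|^2-|y-t|^2\ge c_0\delta_yR$. Since $\lambda R\ge1$, this gives $\Delta_y\le-c_0W_y/2$.

In the remaining case, take $y'=y+v$ from Lemma~\ref{lem:block}(a). Then $|x_y-y'|^2\le1-c_0\delta_y$, so $\delta_{y'}\ge c_0\delta_y/2$. Every $x\in[y,x_y]$ has $|x-t|\ge|y'-t|+c_0/2$ and $|x-t|\ge R/2$. On this segment,
\[
g(x)+|\nabla g(x)|\le(1+2\lambda|x-t|)\,e^{-c_0\lambda|x-t|/2}g(y')\le Ce^{-c_2\lambda R}g(y').
\]
Therefore $\Delta_y\le-W_y+Ce^{-c_2\lambda R}W_{y'}$.

Each $y'$ is used only by points of $P$ or $\Lambda$ within distance $1$ of it, and so a bounded number of times. Summing gives \eqref{eq:tail}.
\end{proof}

\subsection{Rigidity of the center}\label{sec:rigid}

\begin{lemma}[Rigidity of the first shell; cf.\ \cite{CJKT11}]\label{lem:rigid}
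Let $(u_v)_{v\in\V}$ satisfy $\ip{u_v}v=0$, and $\ip{u_v-u_{v'}}{v-v'}\ge0$ whenever $|v-v'|=1$. Then $u_v=Sv$ for a skew-symmetric matrix $S$.
\end{lemma}
\begin{proof}
Put $b(v,v')=\ip{u_v}{v'}+\ip{u_{v'}}v$. A pair with inner product $\pm\frac12$ or $\pm1$ lies in a regular hexagon of minimal vectors. Project $u$ onto its plane. The hypotheses say that the angular velocities are nondecreasing around the hexagon. They are therefore equal, and $b$ vanishes on the hexagon.

For an orthogonal pair with sum $w$, list the $n-1\ge3$ decompositions $w=v_j+v_j'$ from (F1). Let $\beta_j=\ip{u_{v_j}+u_{v'_j}}w=b(v_j,v_j')$. Vectors from different decompositions have inner product $\frac12$. Summing $b$ over the four such pairs gives $\beta_i+\beta_j=0$ for $i\ne j$, so every $\beta_j$ is zero.

Thus $b(v,v')=0$ whenever $2\ip v{v'}\in\Z$. On any spanning set where $b$ vanishes, $u$ agrees with a skew-symmetric matrix. This finishes the cases $n\le8$.

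For $n=24$, the vectors of $\sqrt{32}\,\V$ have the shapes $(\pm4^2,0^{22})$, $(\pm2^8,0^{16})$ and $(\pm3,\pm1^{23})$ in standard coordinates. Here $b$ vanishes on pairs whose inner product is divisible by $16$. After subtracting a skew-symmetric map, $u$ is zero on the first shape. Each $u_v$ is then orthogonal to $v$, and to all vectors of the first shape whose inner product with $v$ is divisible by $16$.

For $v$ of the second shape, these vectors span $\R^{24}$. For $v$ of the third shape, choose signs $\epsilon_i$ with $\epsilon_iv_i\in\{1,-3\}$. The vectors $4(\epsilon_ie_i-\epsilon_je_j)$ qualify, and together with $v$ they span $\R^{24}$. So $u=0$.
\end{proof}

\begin{lemma}[No shell moves inward on average]\label{lem:shell}
Let $u:\Lambda\to\R^n$ satisfy $u_0=0$ and $\ip{u_{y+v}-u_y}v\ge0$ for all $y\in\Lambda$ and $v\in\V$. Then the sum of $\ip y{u_y}$ over each shell is nonnegative. If all these sums vanish, then $u_y=Sy$ for a skew-symmetric $S$.
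\end{lemma}
\begin{proof}
Let $\mathcal R=\V$ for $n\le8$. For $n=24$, let $\mathcal R$ be the union of the three root systems in (F4). Put $\mathcal R_y=\{v\in\mathcal R:2\ip yv\in\Z\}$. This is a root system of full rank. Indeed, for $n\le8$ it is $\V$. For $n=24$, in each copy of $E_8$ it consists of the roots in the kernel of the homomorphism $v\mapsto4\ip yv\bmod2$, and these form a system $E_8$, $D_8$ or $E_7+A_1$.

The sum of $vv^{\mathsf T}$ over an irreducible root system is a multiple of the projection onto its span. So there are positive weights $a_y(v)$, depending on $y$ only through $\mathcal R_y$, such that
\[
\ip y{u_y}=\sum_{v\in\mathcal R_y}a_y(v)\ip yv\ip{u_y}v .
\]
For $v\in\mathcal R_y$, the point $y'=y-2\ip yvv$ lies in the same shell as $y$, and $\mathcal R_{y'}=\mathcal R_y$. The terms for $(y,v)$ and $(y',v)$ add up to $a_y(v)\ip yv\ip{u_y-u_{y'}}v$. This is nonnegative, because $j\mapsto\ip{u_{y+jv}}v$ is nondecreasing. The first claim follows.

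Suppose that all shell sums vanish. Each $\ip v{u_v}$ with $v\in\V$ is nonnegative, and hence zero. By Lemma~\ref{lem:rigid}, after subtracting a skew-symmetric map, $u=0$ on $\V$. Assume inductively that $u$ vanishes on all shells inside that of $y$. Then $\ip{u_y}v\le0$ whenever $|y+v|<|y|$. By Lemma~\ref{lem:block}(a), either $u_y=0$ or $\ip y{u_y}>0$. Since the shell sum is zero, $u$ vanishes on this shell as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:theta}}\label{sec:proof}

If either part fails, there are packings $P_k$, none a rotation of $\Lambda$, with $\Theta_{P_k}(\lambda_k)\ge\Theta_\Lambda(\lambda_k)$. Here $\lambda_k\to\infty$ in (a), and $\lambda_k=\lambda$ in (b). We drop the index $k$ and pass to subsequences as needed.

Both parts use the following normalization. Suppose that $P$ has points tending to $0$ and to each $v\in\V$. Translate so that $x_0=0$, and rotate to minimize $\sum_{v\in\V}|x_v-v|^2$. These isometries tend to the identity, and afterward
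\begin{equation}\label{eq:norm}
\sum_{v\in\V}\ip{x_v-v}{Sv}=0\qquad\text{for every skew-symmetric }S .
\end{equation}
We move the Gaussian along with $P$, so that its center becomes a point $t\to0$. By \eqref{eq:poisson}, the left side of \eqref{eq:tail} is nonnegative. Also $W>0$. Otherwise $P=\Lambda$ and, by \eqref{eq:poisson}, $t=0$, so the original packing was a rotation of $\Lambda$.

\paragraph{(a) Large $\lambda$.}
We have $\Theta_P(\lambda)\ge1+\tau_ne^{-\lambda}$, and at most one point of $P$ has norm less than $\frac12$. By \eqref{eq:pack}, such a point $x_0$ exists and satisfies $1-e^{-\lambda|x_0|^2}=O(e^{-\lambda/4})$. Translate it to the origin. The center of the Gaussian then satisfies $\lambda|t|\to0$, and \eqref{eq:pack} gives
\begin{equation}\label{eq:kiss}
\sum_{x\in P}g(x)\le1+e^{-\lambda}\Big(\sum_{x\in P,\ 1\le|x|\le r_0}e^{-\lambda(|x|^2-1)}+o(1)\Big).
\end{equation}
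The inner sum has at most $\tau_n$ terms, so it has exactly $\tau_n$, each tending to $1$. By (F2), after a rotation, these points tend to $\V$. Normalize as above. There are no stray points of norm less than $r_0$, and $\epsilon=\max_v(|x_v|^2-1)$ satisfies $\lambda\epsilon\to0$.

We claim that $\delta=\max_v|x_v-v|$ is $O(\epsilon)$. Otherwise $\epsilon/\delta\to0$ along a subsequence, and $(x_v-v)/\delta$ has a nonzero limit $(u_v)$ that satisfies the hypotheses of Lemma~\ref{lem:rigid}. Then $u_v=Sv$, and \eqref{eq:norm} forces $S=0$, a contradiction.

It follows that
\[
\log\frac{g(x_v)}{g(v)}=-\lambda(|x_v|^2-1)+2\lambda\ip{x_v-v}t=-\lambda(|x_v|^2-1)+o(\lambda\epsilon).
\]
Moreover, $g(v)=(1+o(1))e^{-\lambda}$ and $W_v=O(\epsilon e^{-\lambda})$. For large $\lambda$, we obtain
\[
\sum_{v\in\V}\Delta_v\le-\tfrac12\lambda\epsilon e^{-\lambda}\le-\sum_{v\in\V}W_v .
\]
Since $\Delta_0=W_0=0$, Lemma~\ref{lem:tail} with $R=r_0$ gives $0\le(-c_2+C_2e^{-c_2\lambda r_0})W$. This is false for large $\lambda$.

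\paragraph{(b) Fixed $\lambda$.}
Normalize as above. For each $y\in\Lambda$, the point $x_y$ exists eventually, tends to $y$, and satisfies $|x_y-y|/W\le1/g(y)$. By a diagonal argument, we may assume that $(x_y-y)/W\to u_y$ for all $y$. The inequalities $|x_{y+v}-x_y|\ge1$ show that $u$ satisfies the hypotheses of Lemma~\ref{lem:shell}.

Fix $R\ge\max(r_0,1/\lambda)$. A stray point forces $\delta_y=\eta$ at a nearest lattice point $y$, by (F1). So eventually no stray point has norm less than $R$. Dividing \eqref{eq:tail} by $W$ and taking the limit gives
\begin{equation}\label{eq:limit}
2\lambda\sum_{|y|<R}e^{-\lambda|y|^2}\ip y{u_y}+c_2\Big(1-\sum_{|y|<R}e^{-\lambda|y|^2}|u_y|\Big)\le C_2e^{-c_2\lambda R}.
\end{equation}
The expression in parentheses is nonnegative, since it is the limit of $\sum_{|y|\ge R}W_y/W$. Each shell contributes a nonnegative amount to the first sum, by Lemma~\ref{lem:shell}. Letting $R\to\infty$ shows that all these contributions vanish. Hence $u_y=Sy$, and \eqref{eq:norm} gives $S=0$. Now \eqref{eq:limit} reads $c_2\le C_2e^{-c_2\lambda R}$, which is false for large $R$.\qed

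\subsection{Improving on lattices in other dimensions}\label{sec:fail}

The next lemma improves a lattice by restacking one distant layer and discarding the layers beyond it.

\begin{lemma}[Restacking]\label{lem:stack}
Let $\Lambda$ have minimum distance $1$ and a rational Gram matrix. Suppose that a primitive vector $w$ of the dual lattice has $|w|\le2$, and that $b=2w/|w|^2\notin\Lambda$. Then, for every $h>0$, $X_{\Lambda,h}$ is a weak limit of admissible inputs with strictly larger minimum distance.
\end{lemma}
\begin{proof}
Let $L_i=\{y\in\Lambda:\ip yw=i\}$, and put $P_j=(L_j+b)\cup\bigcup_{i\le j+1}L_i$. The new layer $L_j+b$ is the mirror image of $L_j$ in the hyperplane of $L_{j+1}$. Its distance from the layers $L_i$ with $i\le j$ is at least $|b|\ge1$. Hence $P_j$ is a packing.

By rationality, $L_j$ meets the axis $\R w$ for arbitrarily large $j$. Consider only such $j$. Then $L_j+b$ meets the axis. The layer $L_{j+2}$ does not, because $b\notin\Lambda$. Let $\theta_0(\lambda)$ and $\theta_2(\lambda)$ be the Gaussian sums of the projections of these two layers onto $w^\perp$. They do not depend on $j$. By \eqref{eq:poisson}, $\theta_2<\theta_0$, and every projected layer has sum at most $\theta_0$. Therefore
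\[
\Theta_{P_j}(\lambda)-\Theta_\Lambda(\lambda)\ge(\theta_0-\theta_2)e^{-\lambda(j+2)^2/|w|^2}-\theta_0\sum_{i\ge j+3}e^{-\lambda i^2/|w|^2}>0
\]
for large $j$, uniformly for $\lambda$ in a compact neighborhood of $\lambda_h$.

The entropy and second moment of $G_{P_j,\lambda}$ converge locally uniformly to those of $G_{\Lambda,\lambda}$. So there are $\lambda^{(j)}\to\lambda_h$ with $H(G_{P_j,\lambda^{(j)}})=h$. By Lemma~\ref{lem:gibbs}, these inputs have strictly smaller second moment than $G_{\Lambda,\lambda_h}$. Rescaling them to second moment $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
The standard glue vectors \cite[Ch.~4]{CS99} give the following dual vectors, in our scaling.
\[
\begin{array}{c|cccccc}
\Lambda&A_3&D_5&E_6&E_7&A_5&A_5^{+3}\\\hline
|w|^2&3/2&5/2&8/3&3&5/3&2\\
|b|^2&8/3&8/5&3/2&4/3&12/5&2
\end{array}
\]
The first five lattices have integer squared norms, and those of $A_5^{+3}$ lie in $\{0,1\}+\frac32\Z$. Thus $b\notin\Lambda$ in each case, and Lemma~\ref{lem:stack} applies. This proves (a).

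For (b), suppose that a lattice input is optimal. By \eqref{eq:poisson} and \eqref{eq:gibbs}, so is the discrete Gaussian input on the same lattice. Let $K\in\Z^n$ be its coordinate vector in a lattice basis. Keep the law of $K$ fixed and vary the Gram matrix $Q$ of the basis. The power is $\operatorname{tr}(Q\,\E[KK^{\mathsf T}])$, where $\E[KK^{\mathsf T}]$ is positive definite.

By Voronoi's theory \cite[Ch.~3]{Sch09}, such a functional attains its minimum over the lattices of minimum distance at least $1$ at a \emph{perfect} lattice. This is one for which the matrices $vv^{\mathsf T}$, with $v$ minimal, span all symmetric matrices. There are finitely many in each dimension, up to similarity. Hence $X_{\Lambda,h}$ is optimal for some perfect $\Lambda$.

The only perfect lattices in dimensions $3$ and $5$ are $A_3$, $D_5$, $A_5$ and $A_5^{+3}$ \cite{Mar03}. We have just excluded all four.

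Now let $n\in\{6,7,9\}$. If $\Lambda$ has fewer than $\tau_n$ minimal vectors, let $P$ consist of the origin and a packing of $\tau_n$ unit vectors. Then $\Theta_P(\lambda)>\Theta_\Lambda(\lambda)$ for all large $\lambda$. By Lemma~\ref{lem:gibbs}, $X_{\Lambda,h}$ is not optimal for small $h$. In dimensions $6$ and $7$, the unique perfect lattices with the most minimal vectors are $E_6$ and $E_7$ \cite{Mar03}, and these are excluded by (a). In dimension $9$, a lattice has at most $272$ minimal vectors \cite{Wat71}, whereas $\tau_9\ge306$ \cite{LS71}.
\end{proof}

\subsection{Low- and high-entropy regimes}\label{sec:ext}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Let $V=n/\dopt^2$ be the least second moment of an input of entropy $h$ on a packing, and let $\Theta^*=\sup_P\Theta_P$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:dual}
\lambda V\ge h-\log\Theta^*(\lambda)\qquad\text{for all }\lambda>0.
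\end{equation}

For $h\to0$, note that the derivation of \eqref{eq:kiss} is valid in every dimension. It gives $\Theta^*(\lambda)=1+(\tau_n+o(1))e^{-\lambda}$ as $\lambda\to\infty$. With $\lambda=\log(\tau_n/h)+\log\log(1/h)$, inequality \eqref{eq:dual} yields $h/V\le\lambda+1+o(1)$. Conversely, put mass $1-\epsilon$ at the origin and spread mass $\epsilon$ uniformly over a packing of $\tau_n$ unit vectors. The power is $\epsilon$, and the entropy is $h=\epsilon(\log(e\tau_n/\epsilon)+o(1))$. So $h/\epsilon=\lambda+1+o(1)$.

For $h\to\infty$, use that a ball of large radius contains at most $\rho_n+o(1)$ points of any packing per unit volume. Integrating over the radius gives $\Theta^*(\lambda)\le(\rho_n+o(1))(\pi/\lambda)^{n/2}$ as $\lambda\to0$. With $\lambda=\pi e\rho_n^{2/n}e^{-2h/n}$, inequality \eqref{eq:dual} yields $V\ge(1+o(1))n/(2\lambda)$. Conversely, if $P$ is a periodic packing of density $\rho$, Riemann sums show that $G_{P,\lambda}$ has power $(1+o(1))n/(2\lambda)$ and entropy $\log\rho+\frac n2\log(\pi e/\lambda)+o(1)$. Periodic packings have densities arbitrarily close to $\rho_n$.
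\end{proof}

\section{Discussion and conclusion}

We found the exact high-SNR optimal inputs at sufficiently small entropy in dimensions $2$, $4$, $8$ and $24$, and showed that they are strictly locally optimal at every entropy. Lemma~\ref{lem:lens} explains what separates these lattices from $A_3$, $D_5$, $E_6$ and $E_7$. Once the origin and the first shell are in place, the only way to keep adding points as close to the origin as possible is to continue the lattice. The other four admit a second position for a distant layer, and this improves the input at every entropy.

We have not proved global optimality at all entropies, and our compactness arguments give no numerical value for $h_n$. By Corollary~\ref{cor:ext} and the sphere packing theorems \cite{CS99,Via17,CKMRV17}, the ratio $\dmin(X_{\Lambda_n,h})/\dopt$ tends to $1$ as $h\to\infty$ for $n=2,8,24$. We conjecture that it equals $1$ for every $h$ in all four dimensions. A proof would contain both the kissing number theorem and the sphere packing theorem in each of them.

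\end{document}
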